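# How Large Can Crossed Random Effects Be? Sharp Limits for Probit Estimation near the Noiseless Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-row-column method of Bellio, Ghosh, Owen and Varin recovers the coefficients of a crossed probit model by a rescaling that becomes singular when the random effects dominate the latent noise. We determine how close to that singularity estimation is possible. Suppose that about $N$ cells of an $R\times C$ table are sampled at random, with $C\le R\le N\le RC/2$. Suppose also that the predictors are independent across cells, that one has a bounded conditional density, and that its coefficient $\beta_1$ grows in proportion to the random effect standard deviations. Uniformly consistent estimation of $\beta_1$ in relative error is then impossible unless $\beta_1=o(\beta_*)$, where
$$\beta_*=NR^{-1/2}C^{-1/4}\{1+\log(R/C)\}^{1/4}.$$
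Conversely, suppose that the predictor density is known and bounded below on a box, $N/R$ grows polynomially, and $\beta_1\ge\log N$. An estimator costing $O(N\log N)$ is then consistent up to this threshold and attains the minimax rate, which has three phases. For bounded predictors, every unbiased estimating equation made of row terms and column terms gives $\log\beta_1$ a sandwich variance at least of order $\beta_1^4/N$. With the balanced dimensions used by Bellio et al., these two limits on $\beta_1$ are $N^{0.58}$ and $N^{0.25}$.

## 1 Introduction

This paper asks how large the row and column effects in a crossed probit model can be before its coefficients stop being estimable. The question arises from the last step of the all-row-column method of Bellio et al. (2025). Let $\sigma_A^2$ and $\sigma_B^2$ be the random effect variances, and put $\sigma^2=1+\sigma_A^2+\sigma_B^2$. The method fits three marginal models to estimate $\gamma=\beta/\sigma$, $\tau_A^2=\sigma_A^2/(1+\sigma_B^2)$ and $\tau_B^2=\sigma_B^2/(1+\sigma_A^2)$. It then recovers $\beta$ through
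$$\sigma^2=\frac{(1+\tau_A^2)(1+\tau_B^2)}{1-\tau_A^2\tau_B^2}.\tag{1}$$
Nothing in the three fits keeps the denominator positive. Bellio et al. report that it was positive in all their computations, and their consistency theory is for a fixed parameter.

The boundary $\tau_A^2\tau_B^2=1$ is a meaningful model, in which the predictors and the two effects determine the response without noise. All three marginal models remain regular there. The instability of (1) could therefore be a real lack of information, or it could be a cost of examining rows and columns separately. We quantify both.

Consider a randomly sampled $R\times C$ table with $C\le R$, and a continuous predictor whose coefficient $\beta_1$ has the same order as $\sigma$. Under Conditions 1 and 2 below, and for $\log N\le\beta_1=o(\beta_*)$, the best attainable relative error for $\beta_1$ has exact order
$$\Bigl(\frac{\beta_1}{N}\Bigr)^{1/2}+\frac{\beta_1R^{1/2}}{N}+\Bigl(\frac{\beta_1}{\beta_*}\Bigr)^2.\tag{2}$$
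When $\beta_1/\beta_*\to\infty$, no test can distinguish the data from noiseless data. By contrast, for bounded predictors, any composite likelihood built from rows and columns has a relative sandwich standard error at least of order $\beta_1^2/N^{1/2}$.

The theory that we know of for binary crossed models keeps the parameter fixed. Jiang (2013, 2025) studies consistency and the limit distribution of maximum likelihood. Wang, Leng and Yin (2026) obtain rates and asymptotic normality for a scalable composite likelihood in directed probit networks. They use a rescaling analogous to (1) and assume a fixed interior parameter.

Small noise has been studied for independent observations with Gaussian predictors. For probit data with $n$ observations and $p$ predictors, Kuchelmeister and van de Geer (2024) bound the relative error of the logistic fit's norm by order $(\|\beta\|\,p\log n/n)^{1/2}$, when $\|\beta\|\lesssim n/(p\log n)$. Chen and Mazumdar (2026) give a minimax lower bound for the norm in logistic regression that is the analogue of the first term of (2). That term is the familiar one. Our contribution is the other two, which depend on the crossed structure and are not functions of the number $R+C$ of effects alone.

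The lower bound hides additional noise inside the random effects, by moving those effects along a random forest of observations with small margins. The estimator combines several existing ideas. These are integration over a continuous predictor (Lewbel, 2000; Honoré and Lewbel, 2002), removal of a row effect through discordant pairs (Manski, 1987), and sample splitting for a quadratic functional (Bickel and Ritov, 1988).

## 2 Estimation near the Boundary

### 2.1 Preliminaries

The model is
$$Y_{ij}=1\{\beta_0+x_{ij}^{\mathrm T}\beta+a_i+b_j+\varepsilon_{ij}>0\},$$
where $x_{ij}\in\mathbb R^p$ with $p$ fixed, and $a_i\sim N(0,\sigma_A^2)$, $b_j\sim N(0,\sigma_B^2)$ and $\varepsilon_{ij}\sim N(0,1)$ are independent. We observe $(x_{ij},Y_{ij})$ when $Z_{ij}=1$. Take $\beta_1>0$ and divide by it to get
$$Y_{ij}=1\{\eta_{ij}+u_i+v_j+s\varepsilon_{ij}>0\},\qquad s=1/\beta_1.\tag{3}$$
Here $\eta_{ij}=\theta_0+x_{ij1}+\sum_{k\ge2}\theta_kx_{ijk}$ with $\theta_k=\beta_k/\beta_1$. The effects $u_i$ and $v_j$ have standard deviations $\nu_A=\sigma_A/\beta_1$ and $\nu_B=\sigma_B/\beta_1$. We call $\eta_{ij}+u_i+v_j$ the *margin* of the cell.

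Throughout, $\theta=(\theta_0,\theta_2,\dots,\theta_p,\nu_A,\nu_B)$ lies in a fixed compact set $\Theta$ on which $\nu_A,\nu_B>0$. Let $P_{\theta,s}$ be the law of the data, which (3) also defines at $s=0$. Since
$$\tau_A^2=\nu_A^2/(s^2+\nu_B^2),\qquad\tau_B^2=\nu_B^2/(s^2+\nu_A^2),$$
the value $s=0$ is the boundary in (1). The parameters $(\gamma,\tau_A^2,\tau_B^2)$ stay bounded as it is approached.

**Condition 1.** We have $C\le R\le N\le RC/2$. The $Z_{ij}$ are independent Bernoulli variables with mean $\pi=N/(RC)$. The $x_{ij}$ are independent and identically distributed, and the conditional density of $x_{ij1}$ given the other coordinates is at most $B$. The sampling indicators, predictors and latent variables are mutually independent.

**Condition 2.** We have $N/R\ge N^\alpha$ for a fixed $\alpha>0$. The predictors have a known density $f$ that is bounded away from zero on some box.

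Thus $N$ is the expected sample size. Define
$$d=N/(RC)^{1/2},\qquad L=1+\log(R/C),\qquad\beta_*=d\,(CL)^{1/4},$$
and let $\Delta(s)=\Delta_1+\Delta_2+\Delta_3$, where
$$\Delta_1=\frac{s^{3/2}}{N^{1/2}},\qquad\Delta_2=\frac{s}{dC^{1/2}}=\frac{sR^{1/2}}N,\qquad\Delta_3=\frac1{\beta_*^2}.$$
Expression (2) equals $\Delta(s)/s^2$. Constants implied by $\lesssim$ and $\asymp$ never depend on $N,R,C,s$ or $\theta\in\Theta$. All proofs are in the Supplementary Material, which follows §4.

### 2.2 A lower bound for all estimators

**Theorem 1.** *Under Condition 1 there is a constant $K=K(B,\Theta)$ with the following property. If $\theta\in\Theta$, $0\le s\le s'$, $0<\epsilon\le1$ and $s'^2-s^2\le\epsilon\Delta(s)$, then*
$$\mathrm{TV}(P_{\theta,s},P_{\theta,s'})\le K\epsilon^{2/3},$$
*where $\mathrm{TV}$ is total variation distance.*

Fix $\epsilon$ with $K\epsilon^{2/3}\le1/2$ and take $s'^2=s^2+\epsilon\Delta(s)$. At one of these two parameters, any estimator of $s^2$ errs by at least $\epsilon\Delta(s)/2$ with probability at least $1/4$. This holds even if $\theta$ is known. The two models differ by a common rescaling of $(\beta_0,\beta,\sigma_A,\sigma_B)$. The same relative error is therefore unavoidable for $\sigma_A$, $\sigma_B$ and every nonzero coefficient.

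### 2.3 A scalable estimator that attains the bound

Suppose first that $\eta_{ij}+v_j$ were known, and sort each row by it. Without noise, all failures precede all successes, whatever the row effect is. With a uniformly distributed predictor and small noise, the expected number of pairs in the wrong order is proportional to $s^2$.

Estimating the column effects adds a quadratic form in their errors to this expectation. That form can be much larger than $s^2$. We cancel it with two independent, conditionally unbiased estimates of the column effects.

**Theorem 2.** *Under Conditions 1 and 2 there is a randomized estimator $\hat t$, with expected cost $O(N\log N)$, such that*
$$\lim_{M\to\infty}\limsup_{N\to\infty}\ \sup_{\theta\in\Theta,\ 0\le s\le1/\log N}P_{\theta,s}\{|\hat t-s^2|>M\Delta(s)\}=0.$$
*The estimator uses $N$, $f$ and $\Theta$, but not $s$ or $\theta$.*

The estimator $\hat\beta_1=\max(\hat t,0)^{-1/2}$ thus has relative error of order (2) whenever $\beta_1\ge\log N$ and (2) tends to zero.

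**Corollary 1.** *Assume Conditions 1 and 2, and let $\bar\beta_N\ge\log N$. There is an estimator with $\hat\beta_1/\beta_1\to1$ in probability, uniformly over $\theta\in\Theta$ and $\log N\le\beta_1\le\bar\beta_N$, if and only if $\bar\beta_N/\beta_*\to0$.*

### 2.4 The sandwich variance of row-column methods

In this subsection we condition on the predictors and the observation pattern, as Bellio et al. do. Call $F=\sum_iF_{i\bullet}+\sum_jF_{\bullet j}$ a *row-column statistic* if $F_{i\bullet}$ uses only the responses in row $i$ and $F_{\bullet j}$ uses only those in column $j$. Every term may depend on the whole design.

The stacked all-row-column scores have this form. So do the pairwise scores of Bellio and Varin (2005), and any combination of such scores with weights that do not depend on the responses.

**Theorem 3.** *Consider any fixed design with $N$ observations and $\|x_{ij}\|\le B$. There is a constant $K=K(B,\Theta)$ such that, for $\theta\in\Theta$, $0<s\le1$ and every row-column statistic $F$,*
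$$\{\partial\,\mathrm E(F)/\partial(s^2)\}^2\le KN\,\mathrm{var}(F).$$
*Consequently, consider a differentiable unbiased estimating function for all the parameters, whose components are row-column statistics and whose expected derivative is nonsingular. Its sandwich variance for $\log\beta_1$ is at least $\beta_1^4/(4KN)$.*

The sandwich variance can therefore tend to zero only if $\beta_1=o(N^{1/4})$. Theorem 3 concerns this variance, which is the measure of accuracy used by Bellio et al. It does not assert a limit distribution near the boundary.

## 3 Application to Two Sampling Regimes

Bellio et al. simulate tables with $R=N^\rho$ and $C=N^\kappa$. Table 1 evaluates our thresholds at their two choices of exponents.

| Regime | $(\rho,\kappa)$ | Row-column limit | $d$ | Limit $\beta_*$ for all estimators |
|---|---|---|---|---|
| Balanced | $(0.56,0.56)$ | $N^{0.25}$ | $N^{0.44}$ | $N^{0.58}$ |
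| Imbalanced | $(0.88,0.53)$ | $N^{0.25}$ | $N^{0.295}$ | $N^{0.4275}(\log N)^{1/4}$ |

*Table 1. Orders of the thresholds for $\beta_1$, for bounded predictors satisfying Conditions 1 and 2.*

The first term of (2) dominates up to $\beta_1=N/R$, the second up to $dL^{1/2}$, and the third after that. The middle phase and the logarithm both disappear when $R\asymp C$.

Complete separation is the usual obstruction to fitting a binary regression by maximum likelihood (Candès and Sur, 2020). Here it occurs well before estimation becomes impossible.

**Proposition 1.** *Under Condition 1, let $N\to\infty$ and $\beta_1/(d\log^2N)\to\infty$. With probability tending to one there are numbers $\tilde u_i,\tilde v_j$ such that $(2Y_{ij}-1)(\eta_{ij}+\tilde u_i+\tilde v_j)>0$ in every observed cell.*

So, under Conditions 1 and 2, there is a polynomially wide range of $\beta_1$ in which a noiseless additive model fits the data perfectly, yet the noise level is consistently estimable.

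The density assumption in Theorem 1 cannot be dropped.

**Proposition 2.** *Let $R=C$, and assume Condition 1 except that the distribution of $x_{ij}$ has a fixed atom. If $s\le1$ and $d^4s^3\to\infty$, then $\mathrm{TV}(P_{\theta,s},P_{\theta,0})\to1$.*

With an atom, the noise is thus detectable whenever $\beta_1=o(d^{4/3})$. This range extends past $\beta_*$ when $d/C^{3/4}\to\infty$, as it does in the balanced regime of Table 1.

## 4 Discussion

These results are compatible with consistency of the all-row-column method at fixed parameters. They also cast no doubt on the Stitch Fix analysis of Bellio et al., whose estimated variances are far from the boundary. They show how far the range of parameters can be extended, and that reweighting row and column scores cannot keep the sandwich variance small over that range.

The estimator in Theorem 2 is designed to establish a rate. It discards a fixed proportion of the data, and we make no claim about its constants or numerical performance. We have not proved a matching upper bound for $\beta_1<\log N$ or for an unknown predictor density. The exact threshold for discrete predictors also remains open.

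Two further lines of work are related. Kong and Valiant (2018) show, for independent observations, that a noise level can be estimated with fewer data than are needed to learn the regression. Proposition 1 and Theorem 2 give a crossed counterpart. Gao and Owen (2017) estimate crossed variance components for continuous responses from squared differences within rows and columns. Our inversion count plays the role of those squared differences when only signs are observed.

## Supplementary Material

Auxiliary notation is local to each section.

### S1 Proof of Theorem 1

We prove three bounds on $\mathrm{TV}=\mathrm{TV}(P_{\theta,s},P_{\theta,s'})$. With $\mu\asymp N/R$ defined below,
$$\mathrm{TV}\lesssim(s'^2-s^2)/\Delta_1\qquad(s>0),\tag{S1}$$
$$\mathrm{TV}\lesssim(s'^2-s^2)/\Delta_2\qquad(0<\mu s\le1),\tag{S2}$$
$$\mathrm{TV}\lesssim\{(s'^2-s^2)/\Delta_3\}^{2/3}\qquad(s\ge0).\tag{S3}$$
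When $\mu s>1$ we have $\Delta_2\lesssim\Delta_1$. The theorem then follows by considering the largest $\Delta_k$.

For (S1), reveal all the random effects. An observation with margin $g$ has Fisher information $G(g/s)/(4s^4)$ for $t=s^2$, where
$$G(y)=y^2\varphi(y)^2/\{\Phi(y)\Phi(-y)\}$$
is integrable. Given the effects, $g$ has density at most $B$. The total information is therefore $O(Nt^{-3/2})$. Integrating its square root from $s^2$ to $s'^2$ gives (S1).

#### S1.1 A more informative experiment

In each cell, place an independent Poisson process of values $\eta_e$ on the whole real line, with constant intensity $-B\log(1-\pi)\asymp\pi$. Give each point $e$ a response by (3), with its own error.

The original data can be generated from these data without knowing $s$. Retain each point with probability $f_\eta(\eta_e)/B$, where $f_\eta\le B$ is the density of $\eta_{ij}$. A cell is then nonempty with probability $\pi$. In each nonempty cell, select one point at random and draw $x$ from its conditional law given $\eta$. It therefore suffices to bound total variation in the Poisson experiment.

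By translation invariance, the margins $g_e=\eta_e+u_i+v_j$ form homogeneous Poisson processes that are *independent of* $(u,v)$. We generate them as $g_e=\omega_e\zeta_e$. In each cell the $\omega_e$ form a Poisson process of intensity $\lambda$ on $(0,\infty)$, and the $\zeta_e$ are independent with density
$$k_1(y)=y^4\varphi(y)/3.$$
The products have constant intensity $\lambda\int_0^\infty y^{-1}k_1(y)\,\mathrm dy$. This determines $\lambda\asymp\pi$. Put $\mu=\lambda C\asymp N/R$, so that $\mu\gtrsim1$.

Fix $0<\delta\le1/\mu$. Let $\delta_i$ be the larger of $\delta$ and the second smallest $\omega_e$ in row $i$. Call a point of that row *tight* if $\omega_e<\delta_i$ and *loose* otherwise, and put $\ell_e=\max(\omega_e,\delta_i)$. Almost surely, each row is of one of two types:

- it has exactly one tight point, and $\delta_i>\delta$;
- it has at least two tight points, and $\delta_i=\delta$.

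List the tight points of each row in random order. Call the first one $e(i)$, and let $j(i)$ be its column.

Let $\mathcal G$ reveal the $\delta_i$, the cells of the tight points, and the cells and values $\omega_e$ of the loose points. Its law does not depend on $s$. Given $\mathcal G$, the tight $\omega_e$ are independent and uniform on $(0,\delta_i)$. Hence the variables $u_i$, $v_j$ and $g_e/\ell_e$ are conditionally independent. The density of $g_e/\ell_e$ is $k_1$ for a loose point, and for a tight point it is
$$k_0(y)=\int_{|y|}^\infty z^{-1}k_1(z)\,\mathrm dz=(y^2+2)\varphi(y)/3.$$
Define $W_{i\bullet}=1+\sum_{e\text{ in row }i}\ell_e^{-2}$, and define $W_{\bullet j}$ in the same way for columns.

#### S1.2 Moving noise into the random effects

**Lemma 1.** *Condition on $\mathcal G$, and let $E$ be a finite set of points containing all the tight ones. Let $T_{i\bullet}$ and $T_{\bullet j}$ be linear forms in $h\in\mathbb R^E$. Suppose that*
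$$T_{i\bullet}h+T_{\bullet j}h=h_e\tag{S4}$$
*for every tight point $e$ with $\ell_e>s$, where $(i,j)$ is its cell. Define the symmetric matrix $H$ by*
$$h^{\mathrm T}Hh=\sum_{e\in E}\ell_e^{-2}h_e^2+\sum_iW_{i\bullet}(T_{i\bullet}h)^2+\sum_jW_{\bullet j}(T_{\bullet j}h)^2.$$
*The conditional laws of $(\eta_e,Y_e)_{e\in E}$ at $s$ and at $s'\ge s$ then have total variation distance $\lesssim(s'^2-s^2)\|H\|_F$, where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Take a function of these data with values in $[0,1]$. Let $\Psi(t,h)$ be its expectation when $Y_e=1\{g_e+h_e+t^{1/2}\varepsilon_e>0\}$. Since $\Psi(t,\cdot)$ is a Gaussian convolution of $\Psi(0,\cdot)$,
$$\partial_t\Psi=\tfrac12\nabla_h^2\Psi\qquad(t>0),$$
where $\nabla_h^2$ is the Laplacian. Also, $\Psi(t,0)$ is continuous at $t=0$. It suffices to show that $|\nabla_h^2\Psi(t,0)|\lesssim\|H\|_F$ for $t>s^2$.

For $e$ in cell $(i,j)$ write $P_eh=T_{i\bullet}h+T_{\bullet j}h$. Change variables to
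$$u_i'=u_i+T_{i\bullet}h,\qquad v_j'=v_j+T_{\bullet j}h,\qquad g_e'=g_e+P_eh.$$
Then $\eta_e=g_e'-u_i'-v_j'$, so the data are a function of $(u',v',g',Y)$ that does not involve $h$. The density $p_h$ of these variables is a product. It has one shifted Gaussian factor for each effect. For each point it has the factor
$$\frac1{\ell_e}\,k\Bigl(\frac{g_e'-P_eh}{\ell_e}\Bigr)\,\Phi\Bigl\{(2Y_e-1)\frac{g_e'+h_e-P_eh}{t^{1/2}}\Bigr\},\tag{S5}$$
with $k=k_0$ or $k_1$.

Regard $P_eh$ and $h_e-P_eh$ as the two arguments of (S5), and omit the second when it is identically zero. We claim that at $h=0$, each derivative of order $m\in\{1,2\}$ in these arguments, divided by the factor, has mean zero and second moment $\lesssim\ell_e^{-2m}$. The mean is zero because (S5) is a smooth family of probability densities. Given $g_e$, the normalized $m$th derivative of the $\Phi$ term has second moment
$$t^{-m}\frac{\Phi^{(m)}(z)^2}{\Phi(z)\Phi(-z)}\lesssim\max(t^{1/2},|g_e|)^{-2m},\qquad z=g_e/t^{1/2}.$$
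For a loose point, the claim follows from $|k_1^{(m)}/k_1|(y)\lesssim|y|^m+|y|^{-m}$ and $\int(y^4+y^{-4})k_1<\infty$. For a tight point, $|k_0^{(m)}/k_0|(y)\lesssim1+|y|^m$, and either the second argument is absent or $\ell_e\le s<t^{1/2}$. The Gaussian factors satisfy the same claim with scale one.

List the arguments of all factors as $A_a^{\mathrm T}h$, with corresponding scales $\ell_a$. At $h=0$,
$$\frac{\nabla_h^2p_h}{p_0}=\sum_{a,b}(A_a^{\mathrm T}A_b)\frac{\partial_a\partial_bp}{p_0}.$$
Group the terms by the set of one or two factors that are differentiated. Each group has at most eight terms. Different groups are orthogonal, by independence and the zero means. Therefore
$$\mathrm E\Bigl(\frac{\nabla_h^2p_h}{p_0}\Bigr)^2\lesssim\sum_{a,b}\frac{(A_a^{\mathrm T}A_b)^2}{\ell_a^2\ell_b^2}=\Bigl\|\sum_a\ell_a^{-2}A_aA_a^{\mathrm T}\Bigr\|_F^2.$$
The last matrix is positive semidefinite and at most $6H$, so its Frobenius norm is at most $6\|H\|_F$. The Cauchy–Schwarz inequality completes the proof. ∎

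Our bounds on $\|H\|_F$ will not depend on $E$. Letting $E$ increase to all the points and then averaging over $\mathcal G$ will therefore bound $\mathrm{TV}$.

**Lemma 2.** *We have $\mathrm E(W_{i\bullet})\lesssim\mu^2\{1-\log(\mu\delta)\}$, and $\mathrm E(W_{i\bullet}^m)\lesssim\mu^2\delta^{2-2m}$ for $m=2,4$.*

*Proof.* The ordered $\omega_e$ in a row are $\Gamma_n/\mu$, where $\Gamma_n$ are the arrival times of a unit Poisson process. Thus
$$W_{i\bullet}\le1+2\mu^2\sum_{n\ge2}\max(\Gamma_n,\mu\delta)^{-2}.$$
The density of $\Gamma_2$ is $y\exp(-y)$. Hence $\mathrm E\max(\Gamma_2,\mu\delta)^{-2m}$ is $\lesssim1-\log(\mu\delta)$ for $m=1$, and $\lesssim(\mu\delta)^{2-2m}$ for $m=2,4$. The terms with $n\le8$ are no larger than the term $n=2$. For $n\ge9$ we have $\{\mathrm E(\Gamma_n^{-8})\}^{1/4}\lesssim n^{-2}$. Now use Minkowski's inequality, $\mu\gtrsim1$ and $\mu\delta\le1$. ∎

To prove (S2), take $\delta=s$, $T_{\bullet j}=0$ and $T_{i\bullet}h=h_{e(i)}$. A tight point with $\ell_e>s$ is the only tight point of its row, so (S4) holds. Call the resulting matrix $H_0$. It is diagonal, and its entries for the points of row $i$ sum to at most $2W_{i\bullet}$. For any $\delta\le1/\mu$,
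$$\|H_0\|_F^2\le4\sum_iW_{i\bullet}^2,\qquad\mathrm E\sum_iW_{i\bullet}^2\lesssim R\mu^2/\delta^2.\tag{S6}$$
At $\delta=s$ the last expression has order $\Delta_2^{-2}$, which proves (S2).

#### S1.3 The forest

Take $\delta=c/(dL^{1/2})$ with $0<c\le c_0\le1$, and put $\chi=\lambda^2RC\delta^2\asymp c^2/L$. Choose the constant $c_0$ so that $\chi\le1/20$. Then $\delta\le1$ and $\mu\delta=(\chi C/R)^{1/2}\le1$.

View each point as an edge joining its row to its column. A cycle of tight edges passes only through rows with at least two tight points. So does a tight path between two columns. Such cycles and paths therefore lie in the multigraph $\{e:\omega_e<\delta\}$, whose cell counts are independent Poisson variables with mean $\lambda\delta$. That multigraph has at most $\sum_{k\ge1}\chi^k\le2\chi$ cycles in expectation, including double edges. The tight edges thus form a forest with probability at least $1-2\chi$.

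Let $n_j$ be the number of columns in the tight component of column $j$. Exploring the multigraph shows that $n_j$ is dominated by the total size of a branching process. Its offspring variable $X$ is a sum of $\mathrm{Poisson}(R\lambda\delta)$ independent $\mathrm{Poisson}(\mu\delta)$ variables. Since $\mu\delta\le1$, we have $\mathrm E\exp(X)\le\exp(5\chi)$. For $n\ge1$,
$$\mathrm{pr}(n_j>n)\le\mathrm{pr}(X_1+\dots+X_n\ge n)\le\frac{\exp(5\chi n)-1}{\exp(n)-1}\lesssim\chi\exp(-n/2).$$
In particular,
$$\mathrm E(n_j-1)^6\lesssim\chi.\tag{S7}$$

When the tight edges form a forest, root each tree at a column. Set $T_{\bullet j}=0$ at each root, and solve (S4) outwards along every tight edge. Then $T_{\bullet j}h$ is a signed sum of at most $2(n_j-1)$ coordinates belonging to its tree. Also $T_{i\bullet}h=h_{e(i)}-T_{\bullet j(i)}h$. It follows that
$$h^{\mathrm T}Hh\le2h^{\mathrm T}H_0h+2\sum_jK_j(T_{\bullet j}h)^2,\qquad K_j=W_{\bullet j}+\sum_{i:j(i)=j}W_{i\bullet}.$$
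The form $\sum_jK_j(T_{\bullet j}h)^2$ is block diagonal over trees. For a tree with $n$ columns, the trace of its block is at most $2(n-1)\sum K_j$, summed over those columns. The trace bounds the Frobenius norm, so Cauchy–Schwarz gives
$$\|H\|_F^2\lesssim\sum_iW_{i\bullet}^2+\sum_j(n_j-1)^3K_j^2.\tag{S8}$$

Write $K_j=1+\sum_iK_{ij}$, where $K_{ij}\ge0$ is the contribution of row $i$. Different rows are independent, and $\sum_jK_{ij}\le2W_{i\bullet}$. By symmetry among columns, $\mathrm E(K_{ij}^m)\le\mathrm E(2W_{i\bullet})^m/C$. Since $R\mu^2\delta^2/C=\chi$, Lemma 2 gives
$$\delta^2\mathrm E(K_j)\lesssim\delta^2+\chi(L-\log\chi)\lesssim1,\qquad\sum_i\mathrm E(\delta^2K_{ij})^m\lesssim\chi\quad(m=2,4).$$
The centred variable $\tilde K_j=\delta^2\{K_j-\mathrm E(K_j)\}$ therefore has $\mathrm E(\tilde K_j^4)\lesssim\chi+\chi^2$. Pointwise,
$$\delta^4(n_j-1)^3K_j^2\lesssim(n_j-1)^3(1+\tilde K_j^2)\lesssim(n_j-1)^6+\tilde K_j^4.$$
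By (S6) and (S7), the right side of (S8) has expectation
$$\lesssim C\chi/\delta^4\asymp Cd^4L/c^2=(c\Delta_3)^{-2}.$$
Lemma 1 now gives $\mathrm{TV}\lesssim c^2+(s'^2-s^2)/(c\Delta_3)$. Taking $c=c_0\min\{1,(s'^2-s^2)/\Delta_3\}^{1/3}$ proves (S3). ∎

### S2 Proofs of Theorem 2 and Corollary 1

#### S2.1 Reduction to a uniform design

Translate the predictors so that $f\ge f_0>0$ on $[-A,A]\times[-A',A']^{p-1}$. This keeps $\theta_0$ in a compact set. Put $a=A/(100p)$, and shrink $A'$ so that $A'|\theta_k|\le a$ on $\Theta$ for $k\ge2$.

Discard observations outside the box, and retain those inside it with probability $f_0/f(x)$. From now on $Z_{ij}$ indicates retention. Cells are retained independently with a known probability $2A\lambda$, where $\lambda\asymp\pi$, and their predictors are uniform on the box. Write
$$\eta_{ij}+v_j=x_{ij1}+z_{ij}^{\mathrm T}c_j,$$
where $z_{ij1}=1$ and $c_{j1}=\theta_0+v_j$, while $z_{ijk}=3^{1/2}x_{ijk}/A'$ and $c_{jk}=3^{-1/2}A'\theta_k$ for $k\ge2$. The vector $z_{ij}$ is bounded and independent of $x_{ij1}$, and $\mathrm E(z_{ij}z_{ij}^{\mathrm T})=I_p$.

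We next select a subtable whose effects are small. Given $v_j$, the responses in column $j$ are independent with success probability $G(c_{j1})$. Here $G$ is a symmetric distribution function whose density is at most $1/(2A)$ and is uniformly bounded below on $[-a,a]$. Hence $|G-1/2|\ge2\epsilon_0$ outside $[-a,a]$, for a constant $\epsilon_0>0$.

Using the first half of the rows, select the columns whose success fraction is within $\epsilon_0$ of $1/2$. Each column has expected count $\gtrsim N^\alpha$. By Bernstein's inequality and a union bound, all fractions are within $\epsilon_0/2$ of $G(c_{j1})$ with probability tending to one. All selected columns then have $|c_{j1}|\le a$. Each column independently has $|G(c_{j1})-1/2|\le\epsilon_0/2$ with probability bounded below, so $\gtrsim C$ columns are selected with probability tending to one.

Apply the same rule to the other half of the rows, using half of the selected columns. Given the effects, the success fraction of row $i$ concentrates at the average of $G_0(u_i+c_{j1})$ over those columns. The distribution function $G_0$ has the properties listed for $G$, and we take $\epsilon_0$ small enough for both. This average is a Lipschitz function of $u_i$. It equals $1/2$ somewhere in $[-a,a]$, and differs from $1/2$ by at least $2\epsilon_0$ outside $[-2a,2a]$. With probability tending to one we thus select $\gtrsim R$ rows, all with $|u_i|\le2a$.

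Keep the subtable formed by the selected rows and the unused selected columns. None of its cells has been examined. Condition on the effects and on a successful selection, and write $R,C$ for the dimensions of the subtable. These have changed only by bounded factors. We leave $N,d,L$ at their original values.

Transfer the mean of the $c_{j1}$ to the row effects, so that
$$\sum_jc_{j1}=0,\qquad\|c_j\|_\infty\le2a,\qquad|u_i|\le3a.$$
Finally, replace each $\varepsilon_{ij}$ by $\varepsilon_{ij}1\{|\varepsilon_{ij}|\le a\log N\}$, so that $|s\varepsilon_{ij}|\le a$. With probability tending to one this changes no observed response. It changes $\mathrm{var}(s\varepsilon_{ij})$ by $o(s^2/N)=o\{\Delta(s)\}$, and we continue to write $s^2$ for that variance.

#### S2.2 Two statistics

Call $w=(w_1,\dots,w_C)$ *admissible* if $\|w_j\|_\infty\le3a$ for every $j$. For such a pilot value, put
$$e_j=c_j-w_j,\qquad y_{ij}=x_{ij1}+z_{ij}^{\mathrm T}w_j,\qquad m_{ij}=z_{ij}^{\mathrm T}e_j+s\varepsilon_{ij}.$$
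Then $y_{ij}$ is observable and $Y_{ij}=1\{y_{ij}>-u_i-m_{ij}\}$.

Let $\mu=\lambda C$, $\Lambda=\log(1+d/\mu)$ and $r=1/(dL^{1/2})$. We have
$$\lambda^2RC\asymp d^2,\qquad\Lambda\asymp L,\qquad\mu/d^2\lesssim r,\qquad\mu\to\infty.$$
Define a symmetric probability density and a pair statistic by
$$h(\omega)=\frac{1\{|\omega|\le1/\mu\}}{2\Lambda(|\omega|+1/d)},\qquad D_{ijk}=Z_{ij}Z_{ik}(Y_{ij}-Y_{ik})\,h(y_{ij}-y_{ik}).$$
For a set $I$ of rows, the *update* $U=U(w;I)$ has coordinates
$$U_{j1}=w_{j1}-\frac1C\sum_kw_{k1}+\frac{\sum_{i\in I}\sum_{k\ne j}D_{ijk}}{\lambda^2C|I|},\qquad U_{jl}=w_{jl}+\frac{\sum_{i\in I}\sum_{k\ne j}z_{ijl}D_{ijk}}{\lambda^2(C-1)|I|}\quad(l\ge2).$$
The *inversion statistic* is
$$Q(w;I)=\frac{2}{\lambda^2C(C-1)|I|}\sum_{i\in I}\sum_{j\ne k}Z_{ij}Z_{ik}Y_{ij}(1-Y_{ik})1\{y_{ij}<y_{ik}\}.$$
We also need the symmetric bilinear form
$$\mathcal B(e,e')=\frac1C\sum_je_j^{\mathrm T}e_j'-\frac1{C(C-1)}\sum_{j\ne k}e_{j1}e_{k1}',$$
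whose operator norm is at most $2/C$.

**Lemma 3.** *Fix an admissible $w$, a set $I$ of $\phi R$ rows, and $q\ge2$. Put $b_j=r+s+\|e_j\|+C^{-1}\sum_k\|e_k\|$. Then*
$$\mathrm E(U_j)=c_j,\qquad\mathrm E\|U_j-c_j\|^q\lesssim\phi^{-q}(rb_j)^{q/2},\tag{S9}$$
*with a constant that may depend on $q$. If $\phi\ge1/5$, then also*
$$\|\mathrm{cov}(U)\|_F^2\lesssim r^2\sum_jb_j^2,\tag{S10}$$
$$\mathrm E(Q)=s^2+\mathcal B(e,e),\qquad\mathrm{var}(Q)\lesssim\frac1C\sum_j\Bigl(\frac{b_j^2}{Cd^2}+\frac{b_j^3}N\Bigr).\tag{S11}$$

*Proof.* Cells are independent under our conditioning. Work in one row and drop the index $i$. Given $(z_j,\varepsilon_j)$, the point $y_j$ is present with constant density $\lambda$ on an interval containing $[-A/2,A/2]$. Every threshold $-u-m_j$ lies in $[-A/4,A/4]$. For large $N$, both points of any pair that could contribute to $D$ or $Q$ therefore lie in $[-A/2,A/2]$. We may thus compute expectations exactly by integrating each point against $\lambda\,\mathrm dy$ on the whole line.

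Fix $\omega=y_j-y_k$. The values of $y_j$ for which $Y_j\ne Y_k$ form an interval, and
$$\int(Y_j-Y_k)\,\mathrm dy_j=\omega+m_j-m_k.\tag{S12}$$
Since $h$ is symmetric, $\mathrm E(D_{jk}\mid z,\varepsilon)=\lambda^2(m_j-m_k)$. Averaging over $z$ and $\varepsilon$ and using $\sum_jc_{j1}=0$ gives $\mathrm E(U_j)=c_j$.

The density $h$ satisfies
$$\sup h\lesssim d/L,\qquad\int h^2\lesssim d/L^2,\qquad\int|\omega|h^2\lesssim1/L.$$
If $\omega$ and $\omega'$ are independent draws from it, then
$$\mathrm E\min(|\omega|,|\omega'|)\le\Lambda^{-2}\int_0^{1/\mu}\log^2(\mu y)\,\mathrm dy\lesssim1/(\mu L^2).$$
The intersection of two intervals is no longer than the shorter one. So, for distinct $j,k,l$, (S12) gives
$$\mathrm E|D_{jk}|^q\lesssim\lambda^2(d/L)^{q-2}\{1/L+(s+\|e_j\|+\|e_k\|)d/L^2\},\tag{S13}$$
$$\mathrm E|D_{jk}D_{jl}|\lesssim\lambda^3\{s+\|e_j\|+\|e_k\|+\|e_l\|+1/(\mu L^2)\}.\tag{S14}$$
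The second bound also holds when cell $l$ is an independent copy of cell $k$.

We use the inequalities of Rosenthal (1970) for independent summands $\xi_k$ and $q\ge2$. If the summands are nonnegative, then $\mathrm E(\sum\xi_k)^q\lesssim(\sum\mathrm E\xi_k)^q+\sum\mathrm E\xi_k^q$. If they are centred, then $\mathrm E|\sum\xi_k|^q\lesssim(\sum\mathrm E\xi_k^2)^{q/2}+\sum\mathrm E|\xi_k|^q$.

Let $X_j=\sum_{k\ne j}|D_{jk}|$, and let $\bar X_j$ be its conditional mean given cell $j$. Then $\bar X_j\le\mu$, and (S14) gives $\mathrm E(\bar X_j^2)\lesssim\lambda\mu(\mu b_j+L^{-2})$. The first Rosenthal inequality, applied given cell $j$, and (S13) give
$$\mathrm E(X_j^q)\lesssim\lambda\mu\bigl\{\mu^{q-2}(\mu b_j+L^{-2})+(d/L)^{q-2}(1/L+b_jd/L^2)\bigr\}.$$
Now $R\lambda\mu\asymp d^2$, both $\mu/d^2$ and $1/(dL)$ are $\lesssim r$, and $r\le b_j$. Hence
$$R\,\mathrm E(X_j/d^2)^q\lesssim r^{q-1}b_j.$$
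Use this bound at the exponents $2$ and $q$ in the second Rosenthal inequality, summing over rows. Since $r^{q-1}b_j\le(rb_j)^{q/2}$, we obtain (S9).

For $j\ne k$, only overlapping pairs of cells contribute to $\mathrm{cov}(U_j,U_k)$. In each row, the pair $\{j,k\}$ occurs on both sides once, and (S13) bounds that term. Each third column $l$ gives three terms in which the two pairs share one cell. Their product moments obey (S14). So do the products of their means, since $\|\mathrm E(z_jD_{jl})\|\lesssim\lambda^2(\|e_j\|+\|e_l\|)$ and both $\lambda$ and the $e_j$ are bounded. Summing gives
$$\|\mathrm{cov}(U_j,U_k)\|\lesssim\frac{1/L+(b_j+b_k)(d/L^2+\mu)}{Cd^2}\lesssim\frac{r(b_j+b_k)}C.$$
Together with (S9) for $q=2$, this proves (S10).

An inversion of the ordered pair $(j,k)$ means that $-m_j<y_j+u<y_k+u\le-m_k$. Given $z$ and $\varepsilon$, its probability is $\lambda^2(m_j-m_k)_+^2/2$. Also,
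$$\sum_{j<k}\mathrm E(m_j-m_k)^2=C(C-1)\{s^2+\mathcal B(e,e)\},$$
which gives the mean in (S11).

Two inversions sharing one cell force all three points to lie between the smallest and largest of their thresholds. This has probability $\lesssim\lambda^3(b_j+b_k+b_l)^3$. Disjoint pairs are independent. The count in one row therefore has variance
$$\lesssim\lambda^2C\sum_jb_j^2+\lambda^3C^2\sum_jb_j^3.$$
Normalizing, and using $\lambda RC\asymp N$, completes the proof. ∎

#### S2.3 The estimator

Let $n=\lceil\log_2\log N\rceil$. Choose disjoint sets of rows $I_1,\dots,I_n,J_1,J_2,J_3$, with $|I_m|=\lfloor2^{-m-2}R\rfloor$ and $|J_k|=\lfloor R/4\rfloor$.

1. Start from $w^{(n+1)}=0$. For $m=n,\dots,1$, obtain $w^{(m)}$ by clipping each coordinate of $U(w^{(m+1)};I_m)$ to $[-2a,2a]$.
2. Compute $U=U(w^{(1)};J_1)$, $U'=U(w^{(1)};J_2)$ and $\tilde w=(U+U')/2$.
3. If $\tilde w$ is admissible, return
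$$\hat t=Q(\tilde w;J_3)-\mathcal B(U-U',U-U')/4.$$
Otherwise, or if the subtable is too small for these steps, return zero.

Each step uses fresh rows, so Lemma 3 applies conditionally on the earlier steps. Take $q=3/\alpha\ge3$ and define
$$M_m=1+(s+r)^{-1}\Bigl(\mathrm E\,\frac1C\sum_j\|c_j-w_j^{(m)}\|^q\Bigr)^{1/q}.$$
Clipping cannot increase an error. By (S9) and Jensen's inequality, $M_m\le K2^mM_{m+1}^{1/2}$ for a constant $K\ge1$. Since $M_{n+1}\lesssim1/r\lesssim N^2$,
$$\log M_1\le\sum_{m\ge1}2^{1-m}\log(K2^m)+2^{-n}\log M_{n+1}\lesssim1.$$
Thus $\mathrm E(C^{-1}\sum_jb_j^q)\lesssim(s+r)^q$ for the pilot $w^{(1)}$. By (S9), the same bound holds for $\tilde w$. By (S9) and Markov's inequality, $\tilde w$ is inadmissible with probability $\lesssim Cr^{q/2}\le N^{-1/2}$, where we used $d\ge N^\alpha$.

When $\tilde w$ is admissible, polarization gives
$$\hat t-s^2=\{Q(\tilde w;J_3)-s^2-\mathcal B(c-\tilde w,c-\tilde w)\}+\mathcal B(c-U,c-U').$$
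Equation (S11) controls the first term. Given $w^{(1)}$, the vectors $c-U$ and $c-U'$ are independent and centred, with a common covariance matrix. The conditional second moment of the last term is therefore at most $4C^{-2}\|\mathrm{cov}(U)\|_F^2$. By (S10),
$$\mathrm E\{(\hat t-s^2)^2;\ \tilde w\text{ admissible}\}\lesssim\frac{(s+r)^2}{Cd^2}+\frac{(s+r)^3}N+\frac{r^2(s+r)^2}C.$$
Since $r\le1/d$ and $N\gtrsim Cd$, this is
$$\lesssim\frac{s^3}N+\frac{s^2}{Cd^2}+\frac{r^2}{Cd^2}\asymp\Delta(s)^2.$$
All exceptional probabilities tend to zero uniformly, so Chebyshev's inequality proves the stated bound.

For the cost, each row of the subtable is sorted at most once. Its inversions are then counted in one pass. The expected number of pairs within distance $1/\mu$ is $O(\mu)$ per row, and so $O(N)$ in total. Maintaining the pilots costs $O(Cn)$. The total expected cost is $O(N\log N)$. ∎

#### S2.4 Proof of Corollary 1

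Here $R,C$ are again the original dimensions. The conditions imply $C\ge N^\alpha$, so that $L\le C$ and $\beta_*\le N/R^{1/2}$ for large $N$. If $\bar\beta_N/\beta_*\to0$, every term of (2) tends to zero uniformly, and Theorem 2 applies.

Otherwise, $\bar\beta_N\ge c\beta_*$ along a subsequence, for some $c>0$. Fix $\epsilon$ with $K\epsilon^{2/3}\le1/2$. Take $s=1/(c\beta_*)$ and
$$s'^2=s^2+\epsilon\Delta_3=s^2(1+\epsilon c^2).$$
Since $\beta_*\ge N^\alpha$, both parameters are eventually in the stated range. Their ratio is a constant different from one, while Theorem 1 bounds their total variation distance by $1/2$. No estimator is consistent at both. ∎

### S3 Proof of Theorem 3

Put $t=s^2$. We construct a single variable of variance $O(N)$ that acts as the score for $t$ in every row and every column. Sums of functions of two coordinates are handled by a related argument in Bickel, Ritov and Wellner (1991).

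Fix a cell and drop its indices. Let
$$S_A=\partial_t\log\mathrm{pr}(Y\mid u),\qquad S_B=\partial_t\log\mathrm{pr}(Y\mid v).$$
Since $\mathrm{pr}(Y=1\mid u)=\Phi\{(\eta+u)/(\nu_B^2+t)^{1/2}\}$, we have $\mathrm E(S_A^2)\lesssim1$. The same holds for $S_B$. Given $Y$, both have conditional mean $S_0=\partial_t\log\mathrm{pr}(Y)$.

Condition on $Y=1$. Consider the reversible Markov kernel that draws $v$ given $u$ and then $u'$ given $v$. The likelihood is increasing in $v$, so $v\ge0$ with probability at least $1/2$, whatever $u$ is. When $v\ge0$, the density of $u'$ on $[|\eta|,\infty)$ is at least half the $N(0,\nu_A^2)$ density. The kernel therefore dominates a fixed measure of mass $\Phi(-|\eta|/\nu_A)/4\ge c$, for a constant $c>0$.

It follows that $n$ steps contract the oscillation of a bounded function by $(1-c)^n$. By the spectral theorem, the kernel has norm at most $1-c$ on centred $L^2$ functions. That norm is the squared maximal correlation of $u$ and $v$ given $Y=1$. The case $Y=0$ is symmetric. Hence, for all square integrable $f_1$ and $f_2$,
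$$\mathrm{var}\{f_1(u)+f_2(v)\mid Y\}\gtrsim\mathrm{var}\{f_1(u)\mid Y\}+\mathrm{var}\{f_2(v)\mid Y\}.$$

For each value of $Y$ and conditionally centred $f_1,f_2$, the map
$$f_1+f_2\mapsto\mathrm E(f_1S_A\mid Y)+\mathrm E(f_2S_B\mid Y)$$
is thus a well-defined linear functional, with squared norm $\lesssim\mathrm E(S_A^2+S_B^2\mid Y)$. Add $S_0$ to its Riesz representer. This gives $\psi=\psi(u,v,Y)$ with
$$\mathrm E(\psi\mid u,Y)=S_A,\qquad\mathrm E(\psi\mid v,Y)=S_B,\qquad\mathrm E(\psi^2)\lesssim1.$$
In particular, $\mathrm E(\psi\mid u)=\mathrm E(\psi\mid v)=0$. The terms of $\Psi=\sum_{ij}Z_{ij}\psi_{ij}$ are therefore centred and uncorrelated, and $\mathrm E(\Psi^2)\lesssim N$.

Given $u_i$, the pairs $(v_j,Y_{ij})$ in row $i$ are independent. Hence
$$\partial_t\mathrm E(F_{i\bullet})=\sum_jZ_{ij}\mathrm E(F_{i\bullet}S_{A,ij})=\sum_jZ_{ij}\mathrm E(F_{i\bullet}\psi_{ij}).$$
For $i'\ne i$, conditioning on the column effects and on row $i$ shows that $\mathrm E(F_{i\bullet}\psi_{i'j})=0$. The same argument applies to columns. Thus $\partial_t\mathrm E(F)=\mathrm{cov}(F,\Psi)$, and Cauchy–Schwarz proves the first claim.

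Now let $U$ be an unbiased estimating function in the parametrization $(\theta,t)$, and let $\mathcal I$ be minus its expected derivative. Let $F$ be the $t$ coordinate of $\mathcal I^{-1}U$, with the parameter argument frozen at its true value. This is a row-column statistic, and its variance is the sandwich variance for $t$. Differentiating the unbiasedness identity gives $\partial_t\mathrm E(F)=1$, so $\mathrm{var}(F)\ge1/(KN)$. Since $\log\beta_1=-(\log t)/2$, the sandwich variance for $\log\beta_1$ is at least $1/(4t^2KN)=\beta_1^4/(4KN)$. ∎

### S4 Proofs of the propositions

*Proof of Proposition 1.* Put $\delta=1/\{d(\log N)^{1/2}\}$, and form the graph of observed cells whose margins have absolute value at most $\delta$. Given the effects, cells belong to it independently with probability at most $2B\pi\delta$. Let $\chi=(2B\pi\delta)^2RC=4B^2/\log N$.

The expected number of cycles is at most $\sum_{k\ge2}\chi^k\to0$. The expected number of paths of $2k$ edges between columns is at most $C\chi^k$. With probability tending to one, the graph is therefore a forest whose paths have $O(\log N)$ edges.

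Solve (S4) on this forest with $h_e=s\varepsilon_e$, and add the resulting displacements to $(u,v)$. On the forest, the new margins equal the old noisy latent values, so their signs are correct. All displacements and all observed $s\varepsilon_{ij}$ are uniformly $O_p\{s(\log N)^{3/2}\}=o_p(\delta)$. The signs in the remaining cells are therefore also correct. ∎

*Proof of Proposition 2.* Keep only the cells whose predictor equals the atom, and let $\eta_0$ be their common value of $\eta$. Call a fully observed $2\times2$ subtable a *checkerboard* if it has ones on one diagonal and zeros on the other. At $s=0$ there are none, because the margins on the two diagonals have equal sums.

For $s>0$, take $\lfloor1/s\rfloor$ disjoint intervals of length $s$ in $[0,1]$. Let $S$ count the checkerboards whose two values $u_i$ and two values $-\eta_0-v_j$ all lie in one of these intervals. The four margins of such a subtable are at most $s$ in absolute value, so the pattern has conditional probability at least $\Phi(-1)^4$. Hence $\mathrm E(S)\asymp R^4\pi^4s^3=d^4s^3$.

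Subtables with no common row or column are independent. Pairs that share $m\ge1$ rows and columns in total, and $k$ cells, contribute $\lesssim\{\mathrm E(S)\}^2/(R^m\pi^ks^{m-1})$ to $\mathrm{var}(S)$. The possible denominators are
$$R,\qquad R^2s,\qquad Rds,\qquad Rd^2s^2,\qquad d^4s^3.$$
All of them diverge, because $d\le R$, $s\le1$ and $d^4s^3\to\infty$. Chebyshev's inequality gives $\mathrm{pr}(S>0)\to1$. ∎
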